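# ON ENCLOSING ROOTS OF NONLINEAR EQUATIONS BY QUANTUM EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations a quantum computer needs to enclose a root of $f(x)=0$ in an interval of length $\varepsilon$. The enclosure must always be correct, and the cost is the expected number of evaluations for the worst $f$. If nothing is assumed except a sign change on $[0,1]$, the optimal cost is $\pi^{-1}\ln(1/\varepsilon)+O(\sqrt{\ln(1/\varepsilon)})$. Asymptotically, each evaluation divides the diameter by $e^\pi=23.14\ldots$. This rate was known for functions with a single sign change; we remove that restriction. For $C^s$ functions with known derivative bounds and $f'$ bounded away from zero, and with function values added into an integer register, we find the optimal cost up to an additive constant. For $s=3$ it corresponds to the efficiency index $1+\sqrt2$. One algorithm attains both bounds. Operations other than evaluations are not counted.

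## 1. Introduction

Alefeld, Potra, and Shi [1] gave two methods for enclosing a root of a real function of which one knows only that it changes sign. We normalize this assumption to

$$f(0)<0\le f(1). \tag{1}$$

An interval $[a,b]$ with $f(a)<0\le f(b)$ will be called an *enclosure*. We seek one of length at most $\varepsilon\le 1/4$, and we write $L=\ln(1/\varepsilon)$.

The methods of [1] carry two guarantees. On every function satisfying (1), without convexity, monotonicity, or continuity, their cost is within a fixed factor of that of bisection. At a simple root of a $C^3$ function, the diameters of the second method converge with efficiency index $1.618\ldots$. The index was later raised to $1.6686\ldots$ [2] and $1.7282\ldots$ [16], and Oliveira and Takahashi [15] combined superlinear convergence with the worst-case count of bisection. For deterministic classical methods both guarantees have known limits. Bisection is optimal in the worst case [17], and function values cannot give an order above 2 per evaluation [5]. In this paper we find the corresponding limits when $f$ can be evaluated in superposition.

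If $f$ changes sign only once, the worst-case problem amounts to searching a sorted list of length $N\approx1/\varepsilon$. Farhi, Goldstone, Gutmann, and Sipser [10] showed that quantum algorithms beat binary search by a constant factor; see [7] for the later improvements. Høyer, Neerbek, and Shi [11] proved the lower bound $(\ln N-1)/\pi$. Carolan and Childs [6] recently attained $\pi^{-1}\ln N+o(\ln N)$.

These upper bounds do not cover (1). Bisection is indifferent to additional roots, because the signs it sees are always consistent with a single sign change. A quantum search uses interference between all the signs, and the analysis in [6] treats the $N$ translates of one step function. Under (1) there are $2^{N-1}$ sign patterns on the grid, with sign changes that may cluster at every scale.

Our main result is that these patterns cost nothing more to leading order. Under (1) alone, the optimal expected number of evaluations is

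$$\frac{L}{\pi}+O(\sqrt L)$$

(Theorems 4.2 and 5.1). This is asymptotically $\pi/\ln2=4.53\ldots$ times fewer than bisection needs. Our method never returns a false enclosure, and no run exceeds the count of bisection by more than $O(\sqrt L)$. Its inner iteration is that of [6]. What is new is an exact reduction of this iteration, for an arbitrary sign pattern, to the case of a single jump. The reduction is a change of variable by a rational function whose zeros and poles are the sign changes. It also shows which root is found (Theorem 4.1).

We then turn to the second guarantee. Suppose that an evaluation supplies $f,\dots,f^{(r)}$, put $m=r+2$, and let $s\ge m$ and $M\ge2$ be integers. Let $F_s(M)$ consist of the $f\in C^s[0,1]$ that satisfy (1) and

$$f'\ge1/M,\qquad |f^{(j)}|\le M\quad(1\le j\le s). \tag{2}$$

On this class the optimal cost is $\log_\tau L+O(1)$ (Theorems 4.4 and 5.4), where $\tau>1$ is defined by

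$$\sum_{l=1}^{s}\tau^{-\lceil l/m\rceil}=1. \tag{3}$$

The upper bound uses evaluations that add their result into an integer register. In the setting of [1], namely $r=0$ and $s=3$, the optimal efficiency index is $\tau=1+\sqrt2=2.414\ldots$. The gain comes from a variant of Jordan's gradient algorithm [12]. A related gain is known for polynomial interpolation over finite fields [8].

The model and the subroutines are described in §2, and the algorithms in §3. Their cost is estimated in §4, and in §5 we prove that they are optimal.

## 2. Preliminary subroutines and lemmas

Let $D$ be the set of rationals in $[0,1]$. A method works in $\ell^2(D)\otimes\mathcal K$, where $\mathcal K$ is a separable Hilbert space. An *evaluation* is an operator

$$O(f)=\sum_{x\in D}|x\rangle\langle x|\otimes U_x\big(f(x),\dots,f^{(r)}(x)\big), \tag{4}$$

where the $U_x$ are measurable unitary-valued maps chosen by the method. This includes ordinary and controlled evaluations, in any encoding and to any precision. Between evaluations the method may apply unitaries and measurements that do not depend on $f$.

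An *enclosing method* for a class of functions stops with probability one on every member of the class, and always returns an enclosure of length at most $\varepsilon$ with endpoints in $D$. The *cost* of a run is its number of evaluations.

Our lower bounds allow every evaluation of the form (4). Besides ordinary evaluations, our algorithms use only the following two.

* **(E1)** Multiply by $\operatorname{sgn}f(x)$, where $\operatorname{sgn}0=1$. This takes one call of the usual oracle for the sign bit.
* **(E2)** For $0\le i\le r$, add $\lfloor\Lambda f^{(i)}(x)\rfloor$ to the $i$th of $r+1$ integer registers. The method chooses the integer $\Lambda$.

Let $H$ be the Hilbert transform,

$$Hg(x)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{g(y)}{x-y}\,dy.$$

It is unitary on $L^2(\mathbb R)$. It acts as $-i$ on the Hardy space of the upper half-plane and as $i$ on that of the lower half-plane.

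Let $\sigma:\mathbb R\to\{-1,1\}$ have finitely many jumps, and equal $-1$ near $-\infty$ and $1$ near $+\infty$. Its upward jumps $\alpha_i$ and downward jumps $\beta_i$ interlace:

$$\alpha_0<\beta_1<\alpha_1<\dots<\beta_q<\alpha_q .$$

We define

$$B(z)=\frac{\prod_{i=0}^q(z-\alpha_i)}{\prod_{i=1}^q(z-\beta_i)},\qquad p_i=\frac{\prod_{j}(\alpha_i-\beta_j)}{\prod_{j\ne i}(\alpha_i-\alpha_j)}, \tag{5}$$

and the operators

$$Tg=-H(\sigma g),\qquad T_0g=-H(\operatorname{sgn}\cdot\, g),\qquad C_Bg=g\circ B.$$

The next lemma is the reduction announced in §1. Its ingredients are classical: Boole [4] showed that such a map $B$ preserves Lebesgue measure, and composition with inner functions is treated in [14]. We give a direct proof.

**Lemma 2.1.** (i) *The $p_i$ are positive and sum to 1. For real $x$,*

$$\min_i|x-\alpha_i|\le|B(x)|. \tag{6}$$

*If $x\notin[\alpha_0,\alpha_q]$, then $x-\alpha_q\le B(x)\le x-\alpha_0$.*

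(ii) *$C_B$ is an isometry of $L^2(\mathbb R)$ into itself, and*

$$TC_B=C_BT_0. \tag{7}$$

*Proof.* (i) The numerator and the denominator of $p_i$ each have $q-i$ negative factors. Partial fractions give

$$\frac1{B(z)}=\sum_i\frac{p_i}{z-\alpha_i}. \tag{8}$$

Letting $z\to\infty$ shows that $\sum p_i=1$, and (6) follows. Outside $[\alpha_0,\alpha_q]$ the numbers $x-\alpha_i$ have one sign, and $B(x)$ is a weighted harmonic mean of them.

(ii) By (8), $B$ maps each of the two open half-planes into itself. For nonreal $w$ put $k_w(y)=1/(y-w)$. The rational function $C_Bk_w=1/(B-w)$ behaves like $1/z$ at infinity, and all its poles lie in the half-plane containing $w$. It therefore belongs to the same Hardy space as $k_w$, so that

$$HC_Bk_w=C_BHk_w.$$

Closing the contour in the other half-plane gives

$$\lim_{R\to\infty}\int_{-R}^R C_Bk_w\,dx=i\pi\operatorname{sgn}\operatorname{Im}w=\lim_{R\to\infty}\int_{-R}^R k_w\,dx .$$

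On the real line $k_w\overline{k_v}=(k_w-k_{\bar v})/(w-\bar v)$. Hence $\langle C_Bk_w,C_Bk_v\rangle=\langle k_w,k_v\rangle$ for $w\ne\bar v$, and by continuity also for $w=\bar v$.

The $k_w$ span a dense subspace of $L^2(\mathbb R)$. So $C_B$ extends from this subspace to an isometry commuting with $H$. The extension is still composition with $B$, because preimages of null sets under $B$ are null.

Finally, $\operatorname{sgn}B=\sigma$ away from the jumps. Thus $\sigma C_Bg=C_B(\operatorname{sgn}\cdot\, g)$, and (7) follows. □

For $u\in L^2(\mathbb R)$ put $(Eu)(y)=(2|y|)^{-1/2}u(\ln|y|)$. Then $E$ is an isometry onto the even functions. The following description of a single jump is, in substance, that of Carolan and Childs [6].

**Lemma 2.2.** *For $u\in C_c^\infty(\mathbb R)$,*

$$\|T_0Eu-E\,u(\cdot+\pi)\|\le\frac{\pi^3}{6}\|u'''\|.$$

*Proof.* If $g$ is even, then so is $T_0g$, and

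$$T_0g(x)=\frac1\pi\,\mathrm{p.v.}\!\int_0^\infty\frac{2y\,g(y)}{y^2-x^2}\,dy .$$

Substituting $x=e^t$ and $y=e^{t+v}$, we get $T_0Eu=E\tilde u$ with

$$\tilde u(t)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{e^{v/2}}{\sinh v}\,u(t+v)\,dv .$$

For $|\operatorname{Re}a|<1$ we have $\mathrm{p.v.}\!\int e^{av}/\sinh v\,dv=\pi\tan(\pi a/2)$. So $u\mapsto\tilde u$ is the Fourier multiplier

$$\tan\Big(\frac\pi4+\frac{i\pi\xi}2\Big)=e^{i\theta(\xi)},\qquad\theta(\xi)=2\arctan\tanh\frac{\pi\xi}2 .$$

Since $\theta'(\xi)=\pi/\cosh\pi\xi$, we have $|\theta(\xi)-\pi\xi|\le\pi^3|\xi|^3/6$. Plancherel's theorem completes the proof. □

Fix a real $\varphi\in C_c^\infty(0,1)$ with $\|\varphi\|=1$. The first subroutine takes an enclosure $[a,b]$ and an integer $\ell\ge1$. Put $N=2^\ell$ and $x_i=a+i(b-a)/N$. Define $\sigma(y)=\operatorname{sgn}f(x_i)$, where $i$ is the element of $\{0,\dots,N\}$ nearest to $y$. Then $\sigma$ jumps upward at $i+\frac12$ exactly when $[x_i,x_{i+1}]$ is an enclosure.

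Splitting $L^2(\mathbb R)$ according to the nearest $i$ shows that multiplication by $\sigma$ is one evaluation of type (E1). Hence $T$ costs one evaluation.

**Subroutine** *sweep*$(a,b,\ell)$.

1. Set $W=\sqrt\ell$ and $k=\lceil(\ln N+3W)/\pi\rceil$.
2. Prepare $g_0=Eu_0$, where $u_0(t)=W^{-1/2}\varphi\big((t-\ln N-W)/W\big)$.
3. Apply $T$ a total of $k$ times, and measure $i=\lfloor y\rfloor$.
4. If $0\le i<N$ and two ordinary evaluations show that $[x_i,x_{i+1}]$ is an enclosure, return it. Otherwise fail. □

The subroutine does not know $B$, which enters only in the analysis. For fixed $\ell$ there are finitely many sign patterns. The vectors that occur, together with their components for each $i$, therefore span a finite-dimensional space, and a finite register suffices.

For smooth functions we need to read a derivative, as in [12], without losing the values themselves.

**Lemma 2.3.** *Let $x\in D$, and let $f$ be of class $C^{r+2}$ on a given interval to the right of $x$, including $x$, with $|f^{(j)}|\le M$ for $1\le j\le r+2$. For any $\gamma,\eta>0$, one evaluation of type* (E2) *gives all of $f(x),\dots,f^{(r+1)}(x)$ to within $\gamma$, with probability at least $1-\eta$.*

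*Proof.* Write $e(t)=\exp(2\pi it)$. Take integers $Q,\Lambda$ and a rational $h>0$. Put $V=\lfloor\gamma\Lambda\rfloor$, $\omega_r=1/(4Mh\Lambda)$, and $\omega_j=0$ for $j<r$. Prepare the normalization of

$$\sum_{t=0}^{Q-1}|x+th\rangle\otimes\bigotimes_{j=0}^r\ \sum_{v=0}^{V-1}e(-\omega_jv)|v\rangle .$$

With $n_j(t)=\lfloor\Lambda f^{(j)}(x+th)\rfloor$, the evaluation turns the $j$th factor into

$$e(\omega_jn_j(t))\sum_{v=n_j(t)}^{n_j(t)+V-1}e(-\omega_jv)|v\rangle .$$

Let $\vartheta=f^{(r+1)}(x)/(4M)\in[-\frac14,\frac14]$. Then

$$\frac{|n_j(t)-n_j(0)|}{V}\le\frac{MQh\Lambda+1}{V},\qquad \omega_r\big(n_r(t)-n_r(0)\big)=t\vartheta+O(Q^2h+\omega_r).$$

Fix $Q$, take $h$ small, and then take $\Lambda$ large. Uniformly in $f$, the state becomes arbitrarily close to a product state. Its first factor is $Q^{-1/2}\sum_te(t\vartheta)|x+th\rangle$, and its $j$th register is supported on $[n_j(0),n_j(0)+V)$.

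In this product state, measuring the $j$th register and dividing by $\Lambda$ gives $f^{(j)}(x)$ to within $\gamma$. Measuring $t$ in the discrete Fourier basis gives $\vartheta$ to within $\gamma/(4M)$, with probability at least $1-\eta/2$ if $Q$ was chosen large enough. □

The second subroutine takes an enclosure with $K(b-a)\le\frac12$, where $K=10M^2$. Put $n_j=\min\{s,mj\}$ and

$$w_1=b-a,\qquad w_{j+1}=K\prod_{l=1}^{n_j}w_{j+1-\lceil l/m\rceil},\qquad e_j=\frac{w_{j+1}}{10M}. \tag{9}$$

By induction, $w_{j+1}\le Kw_j^2\le w_j/2$. Let $k$ be the least index with $w_{k+1}\le\varepsilon/2$.

**Subroutine** *Hermite*$(a,b)$. Set $J_1=[a,b]$. For $j=1,\dots,k$ do:

1. Choose a new node $x_j$ in the interior of $J_j$, and apply Lemma 2.3 there with $\eta=\varepsilon/k$.
2. List $x_j,x_{j-1},\dots,x_1$, each $m$ times. Let $P_j$ be the Hermite interpolant of the measured data at the first $n_j$ entries.
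3. Choose a rational $z\in J_j$ with $|P_j(z)|\le3e_j$. If there is none, fail.
4. Set $J_{j+1}=J_j\cap[z-w_{j+1}/2,\,z+w_{j+1}/2]$.

Write $J_{k+1}=[c,d]$. Test $[\max\{a,c-\varepsilon/2\},d]$ by two ordinary evaluations. Return it if it is an enclosure, and otherwise fail. □

Since $w_j/2\le|J_j|\le w_j$, the nodes can be taken from a finite rational grid fixed in advance. We choose $\gamma$ so small that, for nodes on this grid, data errors of size $\gamma$ change $P_j$ by at most $e_j$ on $[a,b]$.

## 3. Algorithms

Let $n=\lceil\log_2(1/\varepsilon)\rceil$ be the count of bisection, and let $n_0=\lceil\sqrt n\rceil$. Both algorithms start from $[a,b]=[0,1]$. The first uses only signs. It lengthens its sweeps gradually, so that earlier savings pay for a later failure.

**Algorithm 1.**

1.1 set $d=0$;

1.2 if $n-d<n_0$, go to 1.5;

1.3 set $\ell=\min\{d+n_0,\,n-d\}$ and call *sweep*$(a,b,\ell)$; if it fails, go to 1.5;

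1.4 replace $[a,b]$ by the returned interval, replace $d$ by $d+\ell$, and go to 1.2;

1.5 perform $n-d$ bisection steps and return the result. □

**Algorithm 2.**

2.1 bisect until $10M^2(b-a)\le\frac12$;

2.2 call *Hermite*$(a,b)$; if it succeeds, return its interval;

2.3 otherwise apply Algorithm 1 to the current $[a,b]$. □

An interval is accepted only after the signs at its endpoints have been checked. This gives the following basic property.

**Theorem 3.1.** *Let $f$ satisfy* (1), *and for Algorithm 2 let it have $r$ derivatives. In every run, each algorithm produces nested enclosures and stops with one of length at most $\varepsilon$. If $f$ is continuous, this interval contains a root.* □

## 4. Convergence results

In Theorems 4.1 and 4.2 the implied constants depend only on $\varphi$. In particular they do not depend on the number or the position of the sign changes.

**Theorem 4.1.** *For every $f$ and every enclosure $[a,b]$, the call sweep$(a,b,\ell)$ uses at most*

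$$\frac{\ln2}{\pi}\,\ell+\frac3\pi\sqrt\ell+3 \tag{10}$$

*evaluations and fails with probability $O(1/\ell)$. If $\hat p_i$ is the probability that it returns the enclosure belonging to the upward jump $\alpha_i$, then $\sum_i|\hat p_i-p_i|=O(\ell^{-1/2})$, with $p_i$ given by* (5).

*Proof.* The count (10) follows from the choice of $k$. Put $g_j=E\,u_0(\cdot+j\pi)$. Then $g_0$ is supported in $|y|\ge Ne^W$, and $g_k$ is supported in $|y|\le e^{-W}<\frac12$.

We first show that $g_0$ is close to $C_Bg_0$. All jumps lie in $(0,N)$. For $x\notin[0,N]$, Lemma 2.1(i) gives

$$|g_0(B(x))-g_0(x)|\le\int_{x-N}^x|g_0'| .$$

The $L^2$ norm of the right side is at most $N\|g_0'\|$. Since $|g_0'(y)|=|E(u_0'-u_0/2)(y)|/|y|$, this is $O(e^{-W})$. Both $g_0$ and $C_Bg_0$ are real unit vectors, and $g_0$ vanishes on $[0,N]$. Hence

$$\|g_0-C_Bg_0\|^2=2\langle g_0-C_Bg_0,\,g_0\rangle=O(e^{-W}).$$

Next, Lemma 2.2 gives $\|T_0g_j-g_{j+1}\|=O(W^{-3})$. The operators $T$ and $T_0$ are unitary, and $T^kC_B=C_BT_0^k$ by (7). Therefore

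$$\|T^kg_0-C_Bg_k\|\le\|g_0-C_Bg_0\|+\|T_0^kg_0-g_k\|=O(e^{-W/2}+kW^{-3})=O(\ell^{-1/2}). \tag{11}$$

By (6), $C_Bg_k$ is supported at distance less than $\frac12$ from the upward jumps. On that set the measurement leads to success. So the failure probability is at most the square of (11).

It remains to find the mass of $C_Bg_k$ near $\alpha_i$. By (8), $B$ increases from $-\infty$ to $\infty$ on each component of $\mathbb R\setminus\{\beta_j\}$. In the component containing $\alpha_i$, the interval where $|B|\le e^{-W}$ lies within $\frac12$ of $\alpha_i$, by (6). Upward jumps are at least 2 apart, so on this interval

$$\frac1{B(x)}=\frac{p_i}{x-\alpha_i}+R(x),\qquad|R|\le1,\quad-1\le R'\le0 .$$

Differentiation gives $p_iB'=(1-BR)^2-p_iB^2R'$, and thus $1/B'=p_i(1+O(e^{-W}))$. The substitution $y=B(x)$ shows that the mass in question is $p_i(1+O(e^{-W}))$. Together with (11), this proves the last assertion. □

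**Theorem 4.2.** *For every real function satisfying* (1), *Algorithm 1 has expected cost at most*

$$\frac L\pi+O(\sqrt L),$$

*and in every run its cost is at most $\log_2(1/\varepsilon)+O(\sqrt L)$.*

*Proof.* We may assume that $n$ is so large that (10) is at most $\ell/3$ for all $\ell\ge n_0$. The scheduled lengths $\ell_j$ are $n_0,2n_0,4n_0,\dots$, except that the last may be shortened to a value not below $n_0$. Hence

$$\sum\ell_j\le n,\qquad\sum\sqrt{\ell_j}=O(\sqrt n),\qquad\sum1/\ell_j\le3/n_0 .$$

By Theorem 4.1, the sweeps cost at most $(\ln2/\pi)n+O(\sqrt n)$, and the probability that one fails is $O(1/n_0)$. Step 1.5 costs at most $n$ after a failure and less than $n_0$ otherwise. This proves the bound on the expected cost.

A run without failure costs at most $n$. If a sweep fails when the counter has the value $d$, the run costs at most

$$\frac d3+\frac{d+n_0}3+(n-d)\le n+\frac{n_0}3. \qquad\square$$

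**Lemma 4.3.** *Subroutine Hermite uses at most $\log_\tau\log_2(1/\varepsilon)+4$ evaluations. If $f\in C^s[a,b]$ satisfies* (2) *on $[a,b]$, it fails with probability at most $\varepsilon$.*

*Proof.* Put $t_j=-\log_2(Kw_j)$. Then $t_1\ge1$. Since $n_j\ge2$, (9) gives

$$t_{j+1}\ge\sum_{l=1}^{n_j}t_{j+1-\lceil l/m\rceil}.$$

As long as $mj\le s$, this yields $t_{j+1}\ge m(m+1)^{j-1}\ge\tau^{j-1}$, because (3) implies $\tau<m+1$. For larger $j$, the inequality $t_{j+1}\ge\tau^{j-1}$ follows from (3) by induction. Hence $k\le\log_\tau\log_2(1/\varepsilon)+2$.

With probability at least $1-\varepsilon$, all measured data are accurate to within $\gamma$. Assume this, and suppose that the root $x_*$ lies in $J_j$. For $x\in J_j$ and $i\le j$ we have $|x-x_i|\le w_i$. By the Hermite remainder formula and (9), the exact interpolant differs from $f$ on $J_j$ by at most $Mw_{j+1}/K=e_j$. Thus $|f-P_j|\le2e_j$ on $J_j$.

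In particular $|P_j(x_*)|\le2e_j$, so an admissible $z$ exists. Every admissible $z$ satisfies $|f(z)|\le5e_j$, and therefore $|z-x_*|\le5Me_j=w_{j+1}/2$. Hence $x_*\in J_{j+1}$. By induction $x_*\in J_{k+1}$, and the final test succeeds. □

**Theorem 4.4.** *On $F_s(M)$, Algorithm 2 has expected cost at most $\log_\tau L+O(\ln M)$. For $r=0$ it also satisfies both bounds of Theorem 4.2 on every function with* (1), *with constants depending on $M$.*

*Proof.* For every $f$, steps 2.1 and 2.2 cost at most $\log_\tau L+O(\ln M)$. Step 2.3 costs $O(L)$, and on $F_s(M)$ it is reached with probability at most $\varepsilon$. □

## 5. Optimality of the algorithms

We defer all measurements, keeping their outcomes in the workspace. A method is then a sequence of unitaries and evaluations. A flag records whether it has stopped, and after that the evaluations act as the identity.

The first bound is the argument of Høyer, Neerbek, and Shi [11], adapted to expected cost and to the evaluations (4).

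**Theorem 5.1.** *For any $r$, and any enclosing method for the nondecreasing $C^\infty$ functions satisfying* (1), *the supremum of the expected cost over this class is at least $(L-1)/\pi$.*

*Proof.* Let the supremum be $A<\infty$. Put $N=\lfloor1/\varepsilon\rfloor$, and choose irrational points $z_1<\dots<z_N$ in $(0,1)$ with gaps greater than $\varepsilon$. Let $f_a(x)=\operatorname{sgn}(x-z_a)$.

Smooth $f_a$ monotonically in shrinking neighborhoods of $z_a$. The evaluation operators converge strongly, so the probability of each event determined by finitely many evaluations converges. It follows that on $f_a$ the method has expected cost at most $A$ and returns an interval of length at most $\varepsilon$ containing $z_a$.

Let $\psi_a^j$ be the state before the $j$th evaluation of $f_a$, and put

$$S_j=\sum_{a<b}\frac{\langle\psi_a^j,\psi_b^j\rangle}{b-a}.$$

Then $S_1=N\big(\sum_{d=1}^N1/d-1\big)\ge N(L-1)$. Different $f_a$ have no output in common, so $S_j\to0$.

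Let $c_{a,i}$ be the norm of the part of $\psi_a^j$ that has not stopped and has $x\in(z_i,z_{i+1})$. The evaluations of $f_a$ and $f_b$ differ only on the parts with $a\le i<b$. Hilbert's inequality, applied for each $i$, gives

$$|S_{j+1}-S_j|\le\sum_i\sum_{a\le i<b}\frac{2c_{a,i}c_{b,i}}{b-a}\le\pi\sum_{i,a}c_{a,i}^2\le\pi\sum_a\Pr(\text{cost on }f_a\ge j).$$

Summing over $j$, we obtain $N(L-1)\le\pi NA$. □

For the smooth class we need two lemmas. The first is in the spirit of Yomdin's quantitative Sard theorem [18].

**Lemma 5.2.** *Let $U\subset\mathbb R^n$ be given by polynomial inequalities $G_i>0$ whose degrees sum to at most $\Delta-2$. Let $F_0,\dots,F_s$ be polynomials of degree at most $\Delta$ with $|F_l|<1$ on $U$. Let $\lambda$ be a nonzero linear function with $|d\lambda|\le A\sum_l|dF_l|$ on every tangent vector to $U$. Then $\lambda(U)$ has measure at most $2(s+1)\Delta^nA$.*

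*Proof.* Use linear coordinates $\xi=(\lambda,\xi')$. It suffices to treat $U_R=U\cap\{|\xi|<R\}$. Put $G=(R^2-|\xi|^2)\prod G_i$. By Sard's theorem, the map $\nabla_{\xi'}\ln G$ on $U_R$ has a regular value $v$, whose preimage $\Gamma$ is a one-dimensional manifold. The function $\ln G-v\cdot\xi'$ attains a maximum on each nonempty slice $\lambda=\text{const}$ of $U_R$. Hence $\lambda(\Gamma)=\lambda(U_R)$, and

$$|\lambda(U_R)|\le\int_\Gamma|d\lambda|\le A\sum_l\int_{-1}^1\#\{\xi\in\Gamma:F_l(\xi)=y\}\,dy .$$

For almost every $y$, the points counted are nonsingular solutions of the $n$ equations $\nabla_{\xi'}G=Gv$, $F_l=y$. By Bézout's inequality there are at most $\Delta^n$ of them. □

From now on $C$ denotes constants depending only on $r$ and $s$. Let $\mathcal P$ be the space of real polynomials $p(t)=\sum_{l=0}^sp_lt^l$, with Lebesgue measure in the coefficients. The next lemma limits what evaluations away from $z$ can reveal about $p(z)$.

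**Lemma 5.3.** *Let $1\le h\le s/m$, $0<d_1,\dots,d_h\le1$, and $\Theta=\prod d_j^{-m}$. Let $|c|\le1$ and $\rho>0$, and let $Z\subset[-1,1]\cap[c-\rho,c+\rho]$ be countable. Let $Q_z$, $z\in Z$, be mutually orthogonal projections in a separable Hilbert space $\mathcal H$.*

*Suppose that $\Psi:\mathcal P\to\mathcal H$ satisfies $\|\Psi\|\le1$ and is a finite sum of bounded measurable functions. Suppose that each summand depends only on the values $p^{(i)}(t_j)$, $0\le i\le r$, $1\le j\le h$, at some points $t_j$ with $|t_j-z|>d_j$ for all $z\in Z$.*

*For real $v,v_z$ and $\eta>0$, put*

$$K_z=\{p:\ |p(c)-v|\le\rho,\ |p(z)-v_z|\le\eta,\ |p_l|\le1\ (1\le l\le s)\}.$$

*Then*

$$\sum_{z\in Z}\int_{K_z}\|Q_z\Psi(p)\|^2\,dp\le C\eta(1+\rho\Theta).$$

*Proof.* With $S(t)=2\sin t/t$, put

$$\Phi(p)=S\big((p(c)-v)/\rho\big)\prod_{l=1}^sS(p_l).$$

Then $\Phi\ge1$ on every $K_z$, and $\|\Phi\|_2^2=C\rho$. The Fourier transform of $\Phi$ is supported in the set $\Omega$ of functionals

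$$\beta(p)=u_0p(c)/\rho+\sum_{l\ge1}u_lp_l,\qquad|u_l|\le1 .$$

Multiplication by a bounded function of certain linear functionals enlarges a Fourier support by at most their span. This is seen by transforming first along their common kernel. Thus the Fourier transform of $\Phi Q_z\Psi$ is supported on functionals $\mu=\nu+\beta$, where $\beta\in\Omega$ and

$$\nu(p)=\sum_{j=1}^h\sum_{i=0}^ry_{ji}\,p^{(i)}(t_j),\qquad|t_j-z|>d_j .$$

Fix $z$. Use the coordinates $\mu_l=\mu((t-z)^l)$, which are dual to the Taylor coefficients at $z$. For $\beta\in\Omega$ we have $|\beta_0|\le1/\rho$, and for $l\ge1$,

$$|\beta_l|\le|c-z|^l/\rho+2^l<2^{s+1}.$$

Fix $\mu_1,\dots,\mu_s$. In the variables $(t_j,y_{ji},u)$ define

$$\lambda=\nu_0+u,\qquad F_0=\rho u/2,\qquad F_l=2^{-s-1}(\nu_l-\mu_l)\quad(1\le l\le s).$$

The function $\lambda=\sum_jy_{j0}+u$ is linear. The possible values of $\mu_0$ lie in $\lambda(U)$, where $U$ is given by $(t_j-z)^2>d_j^2$ and $F_l^2<1$ for $0\le l\le s$.

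At a given point of $U$ form the polynomial

$$\omega(t)=\prod_{j=1}^h\Big(1-\frac{t-z}{t_j-z}\Big)^m=1+\sum_{l=1}^s\omega_l(t-z)^l,\qquad|\omega_l|\le C\Theta .$$

It vanishes to order $r+2$ at each $t_j$. Hence the differential of $\nu(\omega)$, with $\omega$ held fixed, is zero at that point. In other words, $d\nu_0=-\sum_{l\ge1}\omega_l\,d\nu_l$. By Lemma 5.2, the possible values of $\mu_0$ form a set of measure at most $C(1/\rho+\Theta)$.

We finish with the uncertainty principle in the form of [9]. If a function of one variable has Fourier support of measure $A$, then by Cauchy–Schwarz at most the fraction $\eta A/\pi$ of its squared norm lies in an interval of length $2\eta$. Apply this in the variable $p(z)$, after transforming in the other Taylor coefficients. We get

$$\int_{K_z}\|Q_z\Psi\|^2\,dp\le C\eta(1/\rho+\Theta)\,\|\Phi Q_z\Psi\|_2^2 .$$

Finally, $\sum_z\|\Phi Q_z\Psi\|_2^2\le\|\Phi\|_2^2=C\rho$. □

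**Theorem 5.4.** *Let $s\ge r+2$. Every enclosing method for $F_s(2)$ has expected cost at least $\log_\tau L-C$ on some member of this class.*

*Proof.* **A random function.** Fix $\chi\in C_c^\infty(-2,2)$ with $\chi=1$ on $[-1,1]$. Let $p_{i,n}\in\mathcal P$ have independent coefficients, uniform in $[-1,1]$, and put

$$f(x)=x-\tfrac12+\sum_{i\ge1}A_i\sum_{n=0}^{2^i}(\chi p_{i,n})(2^ix-n),\qquad A_i=\kappa\,i^{-2}2^{-is}.$$

Choose $0<\kappa\le1$ so small that the double sum and its first $s$ derivatives are always bounded by $\frac14$. Then $f\in F_s(2)$ and $\frac34\le f'\le\frac54$. Let $x_*$ be its root.

Define $S_j=0$ for $j\le0$, and

$$S_j=j+\sum_{l=1}^sS_{j-\lceil l/m\rceil}\quad(j\ge1).$$

By (3) and induction, $S_j\tau^{-j}\le\sum_{i=1}^ji\tau^{-i}$, so $S_j\le C\tau^j$. For an integer $q\ge4$ put $\delta_j=2^{-qS_j}$. Then $\delta_{j+1}\le\delta_j/8$ for $j\ge0$.

Let $I_j$ be the half-open dyadic interval of length $\delta_j$ containing $x_*$. Let $\Pi_j$ project onto those $x\in D$ within $2\delta_j$ of $I_j$. Such points satisfy $|f(x)|\le4\delta_j$.

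**Removing evaluations near the root.** Let $\psi_j$ be the state before the $j$th evaluation, so that $\psi_{j+1}=V_jO_j(f)\psi_j$ with unitaries $V_j$. As in the hybrid argument of [3], put

$$\phi_1=\psi_1,\qquad\phi_{j+1}=V_jO_j(f)(I-\Pi_j)\phi_j .$$

Telescoping gives

$$\|\Pi_{k+1}\psi_{k+1}\|\le\sum_{j=1}^{k+1}\|\Pi_j\phi_j\|. \tag{12}$$

We claim that for every $k\ge0$,

$$\mathbb E\|\Pi_{k+1}\phi_{k+1}\|^2\le C(1+qS_k)^2\,2^{-q(k+1)}. \tag{13}$$

For $k=0$, varying the constant term of $p_{1,1}$ shows that $\Pr(|f(x)|\le4\delta_1)\le C\delta_1$ for each fixed $x$. This gives (13).

**Proof of (13) for $k\ge1$.** Put

$$h=\min\{k,\lfloor s/m\rfloor\},\qquad R=\delta_{k-h}/2=2^{-i},\qquad A=A_i\le R.$$

Fix a dyadic interval $J\subset[0,1)$ of length $\delta_k$, with center $x_J$. Let $n$ be an integer nearest to $x_J/R$. Use the variable $t=x/R-n$, and let $c\in[-\frac12,\frac12]$ correspond to $x_J$. Write $f=f_0+A(\chi p)(t)$ with $p=p_{i,n}$, and condition on $f_0$.

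The event $I_k=J$ determines $\Pi_1,\dots,\Pi_k$. For arbitrary $p\in\mathcal P$, let $\Psi(p)$ be the vector $\phi_{k+1}$ computed with these fixed projections. The support of $\chi p$ lies within $\frac52R<2\delta_{k-h}$ of $x_J$. So the first $k-h$ evaluations, on the parts that remain, do not depend on $p$. Each of the other $h$ depends on $p$ only through $p,\dots,p^{(r)}$ at the point evaluated.

Let $Z$ be the image in the variable $t$ of the points of $D$ within $\delta_k$ of $J$, and let $Q_z$ project onto the corresponding point. For $z\in Z$ we have $|z-c|\le\frac32\delta_k/R\le\frac38$, so $\chi(z)=1$. For $k-h<j\le k$, the points that remain in the $j$th evaluation are farther than $d_j=\delta_j/R$ from every $z\in Z$.

If we restrict each evaluation to finitely many points by a further projection, $\Psi$ has the form required in Lemma 5.3. By Fatou's lemma, the conclusion of that lemma holds for $\Psi$ itself.

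On the event $I_k=J$ we have $|f(x_J)|\le\delta_k$ and $|p(c)|\le2$. Hence

$$|p(c)-v|\le\rho:=2\min\{\delta_k/A,\,1\}$$

for some $v$ depending only on $f_0$. Note that $Z\subset[c-\rho,c+\rho]$. Also $\rho\ge d_k$, so $\rho\Theta\ge1$. On the same event, each point $x$ retained by $\Pi_{k+1}$ corresponds to some $z\in Z$ with

$$|p(z)+f_0(x)/A|\le\eta:=4\delta_{k+1}/A.$$

Lemma 5.3 now gives

$$\mathbb E\big[\mathbf 1_{I_k=J}\,\|\Pi_{k+1}\phi_{k+1}\|^2\ \big|\ f_0\big]\le C\eta\rho\Theta .$$

The left side vanishes unless $|f_0(x_J)|\le\delta_k+2A$, which implies $|f(x_J)|\le\delta_k+4A$. For each $f$, at most $C(1+A/\delta_k)\le C/\rho$ intervals $J$ satisfy the last inequality. Taking expectations and summing over $J$, we find

$$\mathbb E\|\Pi_{k+1}\phi_{k+1}\|^2\le C\eta\Theta\le\frac{C\,i^2\,\delta_{k+1}}{\delta_{k-h}^{\,s-mh}\prod_{j=k-h+1}^k\delta_j^m}=\frac{C\,i^2\,\delta_{k+1}}{\prod_{l=1}^s\delta_{k+1-\lceil l/m\rceil}} .$$

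Since $i\le1+qS_k$, the recursion for $S_{k+1}$ gives (13).

**Conclusion.** If $q$ exceeds a constant depending on $r$ and $s$, the right side of (13) is at most $2^{-q(k+1)/2}$ for all $k$. By (12) and Minkowski's inequality,

$$\mathbb E\|\Pi_{k+1}\psi_{k+1}\|^2\le4\cdot2^{-q/2}.$$

Cut the method off after $k$ evaluations. If it has stopped, let it place an endpoint of its output in the first register. When $\varepsilon\le\delta_{k+1}$, this endpoint is retained by $\Pi_{k+1}$. Choosing the largest such $q$, we obtain

$$\Pr(\text{cost}\le k)\le C\exp(-L\tau^{-k}/C).$$

If that $q$ is too small, the same bound holds trivially after enlarging $C$. These probabilities sum to at most $C$ over $0\le k\le\log_\tau L$. Hence the expected cost, averaged over $f$, is at least $\log_\tau L-C$. □

## 6. Discussion

For $r=0$, Algorithm 2 is optimal in both senses considered in [1]. By Theorem 5.1, its cost on arbitrary functions is optimal to leading order. By Theorem 5.4 and the inclusion $F_s(2)\subset F_s(M)$, its cost on $F_s(M)$ is optimal up to an additive constant. The first bound applies in particular to the equations $x^n=0$ with odd $n$, on which bisection beat all the other methods tested in [1].

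Equation (3) is the order equation of Hermite interpolation with $r+2$ data at each node. In this sense a quantum evaluation is worth exactly one additional derivative. For $r=0$ and $s=2,3,4$, the indices are $2$, $1+\sqrt2$, and $1+\sqrt3$.

Theorem 4.2 also has a discrete form. In any string of $N$ bits that begins with 0 and ends with 1, an occurrence of 01 can be found with $\pi^{-1}\ln N+O(\sqrt{\ln N})$ expected queries. This is the one-dimensional Sperner problem. The weights (5), which describe the occurrence selected by a sweep, form the transition measure that Kerov [13] attached to a pair of interlacing sequences.

The results have some limits. We have counted evaluations only, and have estimated neither the number of other gates nor the effect of hardware errors. The bounds are asymptotic, and we claim no advantage at ordinary machine precision. Theorem 4.4 needs the additive evaluation (E2); if that must be simulated by two calls of another oracle, its count doubles. Finally, the rate $e^\pi$ refers to expected cost. For sorted lists, bisection can also be beaten with a fixed number of evaluations and no failure [7, 10]. We do not know whether this is possible under (1) alone.

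## Bibliography

1. G. Alefeld, F. A. Potra, and Yixun Shi, *On enclosing simple roots of nonlinear equations*, Math. Comp. **61** (1993), 733–744.
2. ——, *Algorithm 748: Enclosing zeros of continuous functions*, ACM Trans. Math. Software **21** (1995), 327–344.
3. C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, *Strengths and weaknesses of quantum computing*, SIAM J. Comput. **26** (1997), 1510–1523.
4. G. Boole, *On the comparison of transcendents, with certain applications to the theory of definite integrals*, Philos. Trans. Roy. Soc. London **147** (1857), 745–803.
5. R. Brent, S. Winograd, and P. Wolfe, *Optimal iterative processes for root-finding*, Numer. Math. **20** (1973), 327–341.
6. J. Carolan and A. M. Childs, *Optimal quantum algorithms for ordered search*, arXiv:2609.34293, 2026.
7. J. Carolan, A. M. Childs, M. Kovacs-Deak, and L. Schaeffer, *Translation-invariant quantum algorithms for ordered search are optimal*, arXiv:2503.21090, 2025.
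8. A. M. Childs, W. van Dam, S.-H. Hung, and I. E. Shparlinski, *Optimal quantum algorithm for polynomial interpolation*, Proc. ICALP, 2016.
9. D. L. Donoho and P. B. Stark, *Uncertainty principles and signal recovery*, SIAM J. Appl. Math. **49** (1989), 906–931.
10. E. Farhi, J. Goldstone, S. Gutmann, and M. Sipser, *Invariant quantum algorithms for insertion into an ordered list*, arXiv:quant-ph/9901059, 1999.
11. P. Høyer, J. Neerbek, and Yaoyun Shi, *Quantum complexities of ordered searching, sorting, and element distinctness*, Algorithmica **34** (2002), 429–448.
12. S. P. Jordan, *Fast quantum algorithm for numerical gradient estimation*, Phys. Rev. Lett. **95** (2005), 050501.
13. S. V. Kerov, *Transition probabilities for continual Young diagrams and the Markov moment problem*, Funct. Anal. Appl. **27** (1993), 104–117.
14. E. A. Nordgren, *Composition operators*, Canad. J. Math. **20** (1968), 442–449.
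15. I. F. D. Oliveira and R. H. C. Takahashi, *An enhancement of the bisection method average performance preserving minmax optimality*, ACM Trans. Math. Software **47** (2020), Article 5.
16. Yixun Shi, *Improving the efficiency index in enclosing a root of an equation*, Reliable Computing **2** (1996).
17. K. Sikorski, *Bisection is optimal*, Numer. Math. **40** (1982), 111–117.
18. Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann. **264** (1983), 495–515.
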